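\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\event}{\mathcal{E}}

\title{One Comparison Suffices: A Short Proof of the Regret and Identification Bounds in Lexicographic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lexicographic bandit, each arm yields several rewards that are ranked by importance. Xue, Wan, Lu and Zhang showed that their algorithm LexElim-In discards every inferior arm at the rate of the objective that exposes it best. We give a short, self-contained proof of this result for the unmodified algorithm. A single one-sided comparison with the optimal arm, applied at the penultimate play of an inferior arm, yields the gap-dependent regret, the worst-case regret and the sample bound together. The argument also corrects the statement. The printed explicit bound is false in general, because its logarithm omits the trade-off factor $\Lambda$. We prove it with the original constants and a factor $\Lambda^3$ inside the logarithm, and show that no smaller power works. The bound holds exactly as printed when $\Lambda=1$ or the failure probability is small enough.
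\end{abstract}

\section{Introduction}

In the multi-armed bandit problem \cite{robbins}, a learner samples from $K$ unknown distributions, one at a time. It may aim to lose little reward along the way, which is regret minimization (RM), or to name the best distribution quickly, which is best arm identification (BAI). Lexicographic bandits \cite{huyuk} pose these tasks for reward vectors whose coordinates have a strict order of priority.

Xue, Wan, Lu and Zhang \cite{source} treat both tasks with one algorithm, LexElim-In. Their main theorem (Theorem~3 there) rests on the following estimate. An arm that trails the optimum by $\Delta$ on \emph{any} objective $j$ is played $\widetilde O(\Lambda_j^2/\Delta^2)$ times, where $\Lambda_j$ measures the conflict among the first $j$ objectives. A low-priority objective can therefore reduce the regret of the top one. Their proof uses six lemmas and a self-normalized martingale inequality, and the worst-case bound has a separate argument. This suggests a question:

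\begin{center}
\textit{Do all the guarantees of LexElim-In follow from one elementary inequality?}
\end{center}

They do, once a logarithm in the statement is repaired. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem in about a page (Appendix~\ref{app:main}). The only outside fact used is the Chernoff bound. Table~\ref{tab} compares the two proofs.
\item The worst-case regret bound and the sample bound follow from the same inequality in a few lines each.
\item We show that the printed explicit bound is false in general, so it cannot be proved verbatim. Our version adds $3\log\Lambda_j$ to its logarithm, and the coefficient $3$ is optimal. The hypotheses, the constants $64$ and $392$, and the $\widetilde O$ rates of \cite{source} are all retained.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.1cm}p{6.4cm}p{5.9cm}}
\toprule
Step & Proof in \cite{source} & This paper\\
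\midrule
Concentration & Two-sided intervals from a self-normalized inequality (Lemma 1) & One-sided Chernoff bound for a difference\\
Schedule & Monotonicity and balance (Lemmas 3, 4) & The same fact, in three sentences\\
Filtering & Joint induction on survival and gaps (Lemma 6) & Survival only; gaps are read off the tests\\
Counting & Chain of sufficient conditions and an inversion lemma (Lemmas 7, 2) & The penultimate play and $\log u\le u/e$\\
Worst case & Separate summation over rounds & The same counting inequality\\
\bottomrule
\end{tabular}
\caption{Comparison of the Two Proofs. Numbering follows the arXiv version of \cite{source}.}
\label{tab}
\end{table}

\section{Preliminaries}

There are $K\ge2$ arms and $m\ge1$ objectives, and $[n]=\{1,\dots,n\}$. Objectives are written as subscripts, and logarithms are natural. Each arm $a$ has an i.i.d.\ sequence of reward vectors, independent of the other arms, and its $s$-th play reveals the $s$-th vector. Coordinate $r_i(a)$ has mean $\mu_i(a)\in[0,1]$ and satisfies
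\begin{equation}\label{subg}
\mathrm{E}\,e^{\beta(r_i(a)-\mu_i(a))}\le e^{\beta^2/2}\qquad\text{for all }\beta\in\mathbb R.
\end{equation}
(The centering is omitted in \cite{source} but is clearly intended, since otherwise every mean would be zero.) The coordinates of one vector may be dependent.

\begin{defi}[Lex-optimal Arm]
An arm is lex-optimal if its vector $(\mu_1,\dots,\mu_m)$ is largest in dictionary order. We fix such an arm $a_*$ and put $\Delta_i(a)=\mu_i(a_*)-\mu_i(a)$.
\end{defi}

We always have $\Delta_1(a)\ge0$, but later gaps can be negative. As in \cite{source}, a known parameter $\lambda\ge0$ limits this effect:
\begin{equation}\label{trade}
-\Delta_i(a)\le\lambda\max_{j<i}\Delta_j(a)\qquad\text{for all }a\in[K],\ 2\le i\le m.
\end{equation}
Let $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$. These numbers are nondecreasing, and $\lambda\Lambda_{i-1}=\Lambda_i-1$.

Write $N_t(a)$ for the number of plays of $a$ in rounds $1,\dots,t$. The \textbf{RM} criterion for objective $i$ is $R_i(t)=\sum_a\Delta_i(a)N_t(a)$. The \textbf{BAI} criterion $\widetilde T_i(\delta)$ is the total number of samples spent on arms with $\Delta_i(a)>0$, which is the quantity counted in the proof of Theorem~4 of \cite{source}. We also bound the full stopping time.

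\section{Related Work}

We discuss three topics: elimination, lexicographic bandits, and implicit inequalities.

\paragraph{Elimination.}
Successive elimination was analyzed by Even-Dar, Mannor and Mansour \cite{evendar}. Bounding a gap at the last round in which an arm survives is a textbook device \cite[Section~1.3]{slivkins}. Controlling a difference of sample means directly is also standard, for example in the two-armed tests of Kaufmann, Capp\'e and Garivier \cite{kaufmann}. We use both ideas. They replace, in particular, the inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{abbasi} on which \cite{source} relies.

\paragraph{Lexicographic bandits.}
H\"uy\"uk and Tekin \cite{huyuk} studied RM for finitely many arms. Xue and coauthors treated Lipschitz arm sets \cite{lip24,lip25}, where the factor $\Lambda_i$ already appears, and corrupted rewards \cite{corrupt}. More recently, the thresholds of LexElim-In were reused for low-rank matrix bandits \cite{lowrank}, and asymptotically optimal identification was obtained with a different algorithm \cite{oats}. The closest work is \cite{source}, which contains the only earlier proof of the theorem that we know. The reason that $a_*$ survives in our Lemma~\ref{lem:gap} is the one found in Lemma~6 there.

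\paragraph{Implicit inequalities.}
Solving $x\le a\log(bx)$ by a tangent to the logarithm is well known; see \cite[Lemma~19]{jun}. It usually costs a constant factor. Here the slack in the one-sided comparison pays for the tangent, and the leading constant is preserved.

\section{Algorithm and Guarantees}

\subsection{The Algorithm: LexElim-In}

For $\delta\in(0,1)$, put
\[
B=\frac{6Km}{\delta}>12,\qquad c(n)=\sqrt{\frac{4\log(Bn)}{n}},\qquad c(0)=\infty.
\]
Algorithm~\ref{alg} restates LexElim-In, using $2+4\lambda+\dots+4\lambda^{i-1}=4\Lambda_i-2$. Here $\hat\mu_i(a)$ is the sample mean at the start of the round, and is zero for an unplayed arm. Ties are broken arbitrarily. If the algorithm stops, its output is played in all later rounds.

\begin{algorithm}[h]
\caption{LexElim-In \cite{source}}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\A_1=[K]$ and $t=1$
\WHILE{$|\A_t|>1$}
\STATE Take $a_t\in\A_t$ maximizing $c(N_{t-1}(a))$; set $n_t=N_{t-1}(a_t)$, $c_t=c(n_t)$, $\A_t^0=\A_t$
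\FOR{$i=1,\dots,m$}
\STATE \emph{Test $i$:} $\A_t^i=\{a\in\A_t^{i-1}:\max_{b\in\A_t^{i-1}}\hat\mu_i(b)-\hat\mu_i(a)\le(4\Lambda_i-2)c_t\}$
\ENDFOR
\STATE Play $a_t$, update its sample means, set $\A_{t+1}=\A_t^m$, and increase $t$
\ENDWHILE
\STATE Return the remaining arm
\end{algorithmic}
\end{algorithm}

\subsection{Regret and Sample Complexity}

For an arm $a$ and an objective $j$ with $\Delta_j(a)>0$, define
\[
L_j(a)=\log\frac{392Km}{\Delta_j(a)^2\,\delta},\qquad
M(a)=\min_{j:\,\Delta_j(a)>0}\frac{64\Lambda_j^2}{\Delta_j(a)^2}\Bigl(L_j(a)+3\log\Lambda_j\Bigr).
\]

\begin{thm}\label{thm:main}
Assume \eqref{subg} and \eqref{trade}. With probability at least $1-\delta$, LexElim-In never removes $a_*$ and plays each arm $a$ that is not lex-optimal at most $M(a)$ times. Hence, for all $i\in[m]$ and $t\ge1$,
\[
R_i(t)\le\sum_{a:\,\Delta_i(a)>0}\Delta_i(a)\,M(a).
\]
The term $3\log\Lambda_j$ may be deleted for every pair $(a,j)$ with $L_j(a)\ge150\Lambda_j\log\Lambda_j$.
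\end{thm}

\noindent\textbf{Remark 1} Theorem~3 of \cite{source} is this regret bound with $3\log\Lambda_j$ deleted for all pairs. We recover it verbatim when $\lambda=0$, and for any $\lambda$ once $\delta\le\Lambda_m^{-150\Lambda_m}$. The term $j=1$ is never affected, since $\Lambda_1=1$. In the remaining cases the addition is logarithmic in a factor that is already present, so the $\widetilde O$ rates are unchanged.

\begin{cor}\label{cor}
On the event of Theorem~\ref{thm:main}, $R_i(t)\le9\Lambda_i\sqrt{Kt\log(6Kmt/\delta)}$ for all $i\in[m]$ and $t\ge1$.
\end{cor}

\begin{thm}\label{thm:bai}
On the event of Theorem~\ref{thm:main}, $\widetilde T_i(\delta)\le\sum_{a:\,\Delta_i(a)>0}M(a)$ for all $i\in[m]$. If $a_*$ is the only lex-optimal arm, the algorithm returns it within $1+2\sum_{a\ne a_*}M(a)$ rounds.
\end{thm}

\noindent\textbf{Remark 2} Corollary~\ref{cor} is Corollary~1 of \cite{source}, with the constant $9$ in place of the $16$ obtained there. The first part of Theorem~\ref{thm:bai} is their Theorem~4, with the same correction as above.

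\medskip
The next result shows that the correction cannot be reduced.

\begin{thm}\label{thm:sharp}
Let $p<3$ and $C>0$. Replace $L_j(a)+3\log\Lambda_j$ in the definition of $M(a)$ by
\[
\log\frac{C\,Km\,\Lambda_j^p}{\Delta_j(a)^2\,\delta}.
\]
Then the regret bound fails with probability one for some $\delta$ and some instance with $K=3$ and $m=2$, even though $\lambda$ is the least value satisfying \eqref{trade}.
\end{thm}

\noindent\textbf{Remark 3} The printed bound is the case $p=0$, $C=392$. Its proof relies on Lemma~2 of \cite{source}, which claims that $x>a\log(ab)$ implies $x>a\log(bx)$ when $ab>e$. This fails for $a=b=10$ and $x=47$. The factor $\Lambda_j^2$ is also dropped from the logarithm when that lemma is applied in their Lemma~7.

\section{Numerical Example}

The printed bound already fails for small parameters. Take $K=m=2$, $\lambda=2$, $\delta=1/2$, and deterministic rewards $\mu(1)=(1,1)$ and $\mu(2)=(1,0)$. Conditions \eqref{subg} and \eqref{trade} hold, $B=48$, and $\Lambda_2=3$.

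Both arms stay active while $10c(n_t)\ge1$. This holds for all $n_t\le4900$, because $c$ decreases and $400\log(48\cdot4900)>4947$. The regret on the second objective therefore exceeds $4900$. The printed bound is $576\log3136<4638$, whereas Theorem~\ref{thm:main} gives about $6536$.

\section{Conclusion and Future Work}

The guarantees of LexElim-In follow from one comparison with the optimal arm, evaluated at the penultimate play of each inferior arm. The resulting bound keeps the original constants and has the least possible power of $\Lambda_j$ in its logarithm. We have not determined the exact set of parameters for which the uncorrected bound holds. It would also be useful to find an equally short analysis for an algorithm that does not know $\lambda$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $B>e$, the function $c$ is strictly decreasing, so $a_t$ is a least-played active arm. Increasing a smallest counter, or removing arms, keeps the active counters within one of each other. Thus every active arm starts round $t$ with $n_t$ or $n_t+1$ samples.

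Rounds with $n_t=0$ remove nothing, and we disregard them. The first lemma is the only probabilistic step.

\begin{lem}\label{lem:compare}
With probability at least $1-\delta$, in every round $t$ in which $a_*$ is active,
\begin{equation}\label{compare}
\Delta_i(a)\le\hat\mu_i(a_*)-\hat\mu_i(a)+\tfrac65c_t\qquad\text{for all }a\in\A_t,\ i\in[m].
\end{equation}
\end{lem}

\noindent\textbf{Proof.} The case $a=a_*$ is trivial. Fix $a\ne a_*$, an objective $i$, an integer $n\ge1$, and $p,q\in\{n,n+1\}$. On objective $i$, subtract the average of the first $q$ rewards of $a$ from the average of the first $p$ rewards of $a_*$. The result has mean $\Delta_i(a)$ and is sub-Gaussian with variance proxy $1/p+1/q\le2/n$. By the Chernoff bound, it falls more than $x=\frac65c(n)$ below its mean with probability at most $e^{-nx^2/4}=(Bn)^{-1.44}$. The sum over all choices is at most
\[
4Km\sum_{n\ge1}(Bn)^{-1.44}\le\frac{2\delta}{3}\cdot\frac{1+1/0.44}{12^{0.44}}<\frac{2\delta}{3}\cdot\frac{3.3}{2.9}<\delta.\qquad\square
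\]

Call this event $\event$. The second lemma uses \eqref{compare} both to keep $a_*$ and to limit the other arms.

\begin{lem}\label{lem:gap}
On $\event$, the arm $a_*$ is never removed. Moreover, if $\Delta_j(a)>0$ and $N=N_t(a)\ge1$, then
\begin{equation}\label{count}
(N-2)\,\Delta_j(a)^2\le64\bigl(\Lambda_j-\tfrac15\bigr)^2\log(BN).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} If $a_*$ and $a$ both pass test $j$ in a round $s$, then $\hat\mu_j(a_*)-\hat\mu_j(a)\le(4\Lambda_j-2)c_s$. So \eqref{compare} gives
\begin{equation}\label{pass}
\Delta_j(a)\le4\bigl(\Lambda_j-\tfrac15\bigr)c_s.
\end{equation}

Suppose $a_*$ reaches test $i$ of round $s$, and let $b$ be any arm that also reaches it. Both passed all tests $j<i$. By \eqref{trade} and \eqref{pass},
\[
-\Delta_i(b)\le4\lambda\Lambda_{i-1}c_s=(4\Lambda_i-4)c_s.
\]
For $i=1$ the same bound just says $\Delta_1(b)\ge0$. Now \eqref{compare} gives $\hat\mu_i(b)-\hat\mu_i(a_*)\le(4\Lambda_i-2)c_s$. Thus $a_*$ passes every test that it reaches.

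Inequality \eqref{count} is trivial for $N\le2$. Otherwise, let $s$ be the round of play number $N-1$ of $a$, so that $c_s=c(N-2)$. Since $a$ is played again, it passes every test of round $s$. Squaring \eqref{pass} gives \eqref{count}.\hfill$\square$

\medskip
It remains to solve \eqref{count} for $N$. Abbreviate $\Lambda=\Lambda_j$, $L=L_j(a)$ and $H=64\Lambda^2/\Delta_j(a)^2$. Since $H\ge64\Lambda$ and $L>6$, we have $N\le HL$ whenever $N<300\Lambda$. So assume $N\ge300\Lambda$.

Use $(1-x)^2(1+2x)\le1$ at $x=1/(5\Lambda)$, and then $\log u\le u/e$ at $u=N/(H\Lambda)$. From \eqref{count} we get
\[
(N-2)\Bigl(1+\frac{2}{5\Lambda}\Bigr)\le H\log(BN)\le H\log(BH\Lambda)+\frac{N}{e\Lambda}.
\]
The left side is at least $N+0.4N/\Lambda-3\ge N+0.39N/\Lambda$. On the right, $1/e<0.37$, and $\log(BH\Lambda)\le L+3\log\Lambda$ because $6\cdot64\le392$. Hence
\[
N\Bigl(1+\frac1{50\Lambda}\Bigr)\le H(L+3\log\Lambda).
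\]
Thus $N\le H(L+3\log\Lambda)$ always, and $N\le HL$ if $L\ge150\Lambda\log\Lambda$.

Minimizing over $j$ gives $N_t(a)\le M(a)$. The regret bound follows by discarding the nonpositive terms of $R_i(t)=\sum_a\Delta_i(a)N_t(a)$.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}

Let $0<\Delta_i(a)\le1$. Since $\log B>2$, inequality \eqref{count} with $j=i$ gives $N_t(a)\Delta_i(a)^2\le65\Lambda_i^2\log(Bt)$. By Cauchy--Schwarz,
\[
R_i(t)\le\Lambda_i\sqrt{65\log(Bt)}\sum_a\sqrt{N_t(a)}\le9\Lambda_i\sqrt{Kt\log(Bt)}.\qquad\square
\]

\section{Proof of Theorem~\ref{thm:bai}}

The first claim is the sum of the bounds $N_t(a)\le M(a)$. If $a_*$ is the only lex-optimal arm, every other arm is played finitely often. Active counters differ by at most one, so the algorithm stops, and it returns $a_*$ by Lemma~\ref{lem:gap}. Some arm $a\ne a_*$ is active at the start of the last round, so $a_*$ has been played at most $M(a)+1$ times when that round ends. Adding the plays of the other arms gives the bound.\hfill$\square$

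\section{Proof of Theorem~\ref{thm:sharp}}

Take a large integer $\Lambda$, and set $\lambda=\Lambda-1$ and $\delta=24C\Lambda^pe^{-\Lambda}<1$. For a small $\varepsilon>0$, let the rewards be deterministic, with
\[
\mu(1)=(1,\tfrac12),\qquad\mu(2)=(1,0),\qquad\mu(3)=(1-\varepsilon,\tfrac12+\lambda\varepsilon).
\]
Then $a_*=1$ and $\Lambda_2=\Lambda$, and $\lambda$ is the least value satisfying \eqref{trade}. Only arm $2$ has a positive gap on objective $2$, and it has no gap on objective $1$. Its modified logarithm equals $\Lambda$. The modified bound therefore reads $R_2(t)\le n/2$, where $n=256\Lambda^3$.

Since $p<3$, for large $\Lambda$ we have
\[
\log(Bn)=\Lambda+(3-p)\log\Lambda+\log(384/C)\ge\Lambda+2.
\]
Consequently, as $\Lambda\ge2$,
\[
(4\Lambda-2)^2c(n)^2=\Bigl(1-\frac1{2\Lambda}\Bigr)^2\frac{\log(Bn)}{4\Lambda}>\Bigl(1-\frac1\Lambda\Bigr)\frac{\Lambda+2}{4\Lambda}\ge\frac14.
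\]
We can thus choose $\varepsilon$ so small that
\[
\varepsilon\le2c(n),\qquad\tfrac12+\lambda\varepsilon\le(4\Lambda-2)c(n),\qquad(n+1)\lambda\varepsilon<\tfrac12.
\]
The last condition keeps the means in $[0,1]$. By the first two, no arm fails a test while $n_t\le n$. Each arm is therefore played $n+1$ times in the first $3(n+1)$ rounds, and
\[
R_2\bigl(3(n+1)\bigr)=(n+1)\bigl(\tfrac12-\lambda\varepsilon\bigr)>n/2.\qquad\square
\]

\end{document}
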